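# On Minimizing Convex Functions Without Storing the Metric

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Variable metric and cutting plane methods overcome ill-conditioning by storing an $n\times n$ matrix. This paper shows that the storage is unnecessary over a range of accuracies extending beyond every power of $1/n$. A randomized algorithm minimizes any 1-Lipschitz convex function on the unit ball of $R^n$ to accuracy $\exp(-c\log^2 n/\log\log n)$, using $n^{9/5}$ bits of memory and polynomially many accurate function values. No smoothness is assumed. Computation between evaluations is unrestricted, as is usual for this problem. Earlier methods with this much memory require superpolynomially many evaluations at such accuracy.

## 1. INTRODUCTION

### General

Pearson [1] derived a family of minimization methods from the equation $HY=S$, which relates a metric $H$ to matrices of steps $S$ and gradient changes $Y$. These methods solved all three of his penalty function problems. The Fletcher-Reeves method, which keeps only a few vectors, failed on two. Must a method hold a full matrix in order to cope with ill-conditioning?

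Woodworth and Srebro [2] made the question precise. An algorithm queries a convex function and may compute freely, but retains only $M$ bits from one query to the next. For accuracy $\epsilon$, the subgradient method needs about $n$ numbers and $\epsilon^{-2}$ queries. Cutting plane methods need about $n^2$ numbers and $n\log(1/\epsilon)$ queries. The recursive method of Blanchard, Zhang, and Jaillet [3] divides the memory by $k$ at a cost exponential in $k$. None of these combines memory $n^{2-\delta}$ with polynomially many queries once $\epsilon$ is smaller than every power of $1/n$.

The lower bounds [4–7] show that subquadratic memory costs a polynomial factor in queries. For the related feasibility problem, Blanchard [8] showed that it costs a power of $1/\epsilon$. His result covers deterministic algorithms with memory $n^{2-\delta}$ and randomized ones with memory $n^{5/4-\delta}$; see also [9]. For minimization with memory $n^{9/5}$, randomized algorithms suffer no such penalty in the following range.

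**Theorem 1.** There are absolute constants $c_0,C>0$ with the following property. Let $n$ be large and

$$\epsilon\ge\exp(-c_0\log^2n/\log\log n).$$

There is a randomized algorithm that, for every convex 1-Lipschitz $f$ on the unit ball of $R^n$, returns with probability at least $2/3$ a point $x$ with $f(x)\le\min f+\epsilon$. It makes at most $n^C$ evaluations of $f$, reads each to $(\log n)^C$ bits, and retains at most $n^{9/5}$ bits between evaluations.

In particular the exponent $C$ is the same for all accuracies $n^{-k}$. For randomized algorithms, this gives a trade-off inside the region left open in Question 4 of [2].

The metric is recomputed from $f$ whenever an entry is wanted. Sec 2 reduces the problem to finding a short code from which this can be done. Sec 3 finds a few planes that see curvature in every direction. Finite differences on these planes may be too irregular to measure that curvature. Sec 4 shows that irregularity in many directions can be turned into many corrections to the metric, all recoverable from a few stored vectors. Sec 5 shows that when no such corrections remain, a regularized form of Pearson's matrix $S(S'Y)^{-1}S'$ is a good metric. Sec 6 completes the algorithm.

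### Notation

- A prime denotes transposition. $Z$ and $X$ are standard Gaussian vectors.
- $|x|$ is the Euclidean length, $|x|_A=(x'Ax)^{1/2}$, and $|\cdot|_F$ is the Frobenius norm.
- $\Delta_hF(x)=F(x+h)-F(x)$.
- $b=c_0\log^2n/\log\log n$. Thus $2^{-b}$ is smaller than every power of $1/n$.
- $c$ and $C$ are positive absolute constants, and "poly" is a quantity bounded by a fixed power of $n$. Their values may change from line to line.

Events of probability $2^{-n}$, such as $|Z|>n$, are ignored, as is the rounding of dimensions to integers. Bounded expectations are estimated by sampling to accuracy $1/\mathrm{poly}$, with negligible probability of failure.

## 2. PROPERTIES OF RECOMPUTED MATRICES

Until the end of Sec 6 the algorithm has a read-only random tape, so that random samples can be replayed without being stored. Different purposes use different parts of the tape.

**Definition.** A matrix is *readable* from a stored code if a deterministic routine, given the code, the tape, and function values, returns any entry in polynomial time and $O(n^{7/4})$ further bits. A *rounding* of a norm $\|\cdot\|$ is a readable square matrix $T$ with $|z|/\mathrm{poly}\le\|Tz\|\le\mathrm{poly}\,|z|$.

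**Lemma 1.** Sums, products, and inverses of readable matrices are readable. If $P$ is readable and positive definite, a $P$-orthonormal basis is readable.

Proof: The entries of an inverse, and of the Gram-Schmidt basis, are expressed through a few minors. With entries of polylogarithmic length, each minor has $n(\log n)^{O(1)}$ bits. Modulo a small prime exceeding $n$, compute the traces of the powers of the submatrix by repeated matrix-vector products, and obtain its determinant from Newton's identities. This stores $O(n)$ residues. The Chinese remainder theorem gives the minor. ∎

Faster algorithms of this kind are due to Liu, Nguyen, and Yang [10]. Each use of Lemma 1 multiplies the time by a polynomial, so it may be nested only a bounded number of times.

Two results of Kannan, Lovász, and Simonovits will be used.

- If a convex body contains the unit ball and lies in the ball of radius $R$, the ball walk samples it to within total variation $\delta$ with a number of membership tests polynomial in $n,R,1/\delta$ [11]. The walk stores only a bounded number of points.
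- A convex body with centroid $0$ and covariance $I$ contains the unit ball and lies in the ball of radius $n+1$ [12].

**Lemma 2.** From a rounding one obtains a readable $A$ such that

$$|x|_A\le\|x\|\le3n|x|_A .\tag{1}$$

Proof: Use the tape to sample polynomially many points of the unit ball of the norm. Their second moment matrix is readable by replaying the walks. Divide its inverse by $4n^2$. ∎

**Theorem 2.** Let $\|\cdot\|$ be a norm that can be evaluated and lies within a factor $2^{O(b)}$ of the Euclidean norm. Given a readable $A$ satisfying Eq 1, one can compute, in polynomial time and with probability $1-O(n^{-3})$, a code from which a rounding is readable *without access to $A$*. The code and its computation take $O(n^{1.79})$ bits. The exponents in the quality of the rounding and in the cost of reading it are absolute.

Secs 3 to 5 prove this theorem. Put

$$\phi(x)=\tfrac12\|x\|^2,\qquad g=\nabla\phi,\qquad |q|_*=(q'A^{-1}q)^{1/2}.$$

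Let $a_1,\dots,a_n$ be an $A$-orthonormal basis. Write $u\ll v$ if $u\le2^{-Cb}v$, with $C$ large enough to absorb all changes of norm. Fix powers of two

$$1\gg\sigma\gg s_1\gg s\gg\tau\gg s_0=2^{-O(b)},$$

each also $\ll$ the square of its predecessor.

A *base law* is the law of $x=x_0+\xi$, where $\|x_0\|\le\mathrm{poly}$ and $\xi$ is independent of $x_0$, with density proportional to $\exp(-\sum|\xi_i|/\sigma)$. Translation by a vector of length $\ll\sigma$ changes its density by a factor $1\pm2^{-b}$. This property will be called *stationarity*.

**Precision.** Numbers are carried to $O(b^4)$ bits. To this precision the norm agrees with one that is smooth away from $0$, so $\phi$ may be assumed to have a bounded Hessian. No value for that bound is used.

Gradients are computed by forward differences with step $2^{-b^3}$, as in [13]. By convexity a partial derivative lies between the backward and forward quotients. Under a base law the two quotients differ by $2^{O(b)-b^3}$ on average. Every point at which a gradient is needed has a law at most $2^{O(b)}$ times a base law. The errors are therefore negligible, and the proofs are written in exact arithmetic.

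## 3. THE COVERING ALGORITHM

The next two lemmas are proved in App A. The first computes an approximation to the $\ell$-position of convex geometry [14].

**Lemma 3.** Given a stored $r$-dimensional subspace $U$, one can compute an isomorphism $B:R^r\to U$ such that $E\nabla^2(\phi\circ B)(Z)$ is at most $3I$ and has trace between $0.9r$ and $1.1r$.

**Lemma 4.** Let $\psi$ be convex on $R^r$ with bounded Hessian, $E\psi(Z)^2\le Cr^2$, and $E\nabla^2\psi(Z)\preceq CI$. Let $G$ be an $r\times d$ standard Gaussian matrix with $d\ge\sqrt r\log^2r$, and let $z$ be uniform on the unit sphere of $R^d$. For large $r$,

$$E_G\,|E_z\nabla^2\psi(Gz)|_F^2=O(r).$$

Thus a plane of dimension about $\sqrt r$ sees curvature in about $r$ directions. Define

$$\Gamma(x,w)=\Delta_{sw}g(x)/s .$$

**Theorem 3.** With probability $1-O(n^{-3})$ one can compute a code of $n^{5/3}b^{O(1)}$ bits that defines, without access to $A$, readable samples from a base law $\mu$ and a readable matrix $P_0$ with $2^{-O(b)}I\preceq P_0\preceq\mathrm{poly}\,A$. For some $K_0,K_1=\mathrm{poly}$, and independent $x\sim\mu$ and $w\sim N(0,A^{-1})$,

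$$E|\Delta_hg(x)|_*\le K_0|h|_A\qquad(|h|\ll\sigma),\tag{2}$$

$$P_0+D\succeq A/\mathrm{poly},\qquad D=E\big[\Gamma\Gamma';\ |\Gamma|_*\le K_1\big].\tag{3}$$

Proof: The construction proceeds in rounds.

*One round.* Let $U$ have dimension $r=n^{2/3}$. Take $B$ from Lemma 3 and $G$ from Lemma 4, with $d=\sqrt r\log^2r$. Let $y=n^{-3}\sum\theta_ja_j$, with the $\theta_j$ independent and uniform on $[-1,1]$. Store $y$ and $BG$. For a random orthonormal pair $z,\tilde z$ put

$$v=G\tilde z,\qquad x(\theta)=y+\xi+B(Gz+\theta v),\qquad H(\theta)=B'\nabla^2\phi(x(\theta))B .$$

The law $\mu_U$ is that of $x(\theta)$ with $\theta$ uniform on $[0,1]$, given $y$ and $G$.

Integration over $\theta_j$ bounds $E\,a_j'\nabla^2\phi\,a_j$ by a polynomial. By Markov's inequality, $E_{\mu_U}\nabla^2\phi\preceq\mathrm{poly}\,A$ with probability $1-n^{-4}$. This and stationarity give Eq 2 for $\mu_U$.

Let $\bar H=E[H(\theta)\mid y,G]$. Then

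$$r/2\le E\operatorname{tr}\bar H\le2r,\qquad E|\bar H|_F^2\le Cr.\tag{4}$$

To see this, fix $y,\xi,\theta$, use the homogeneity of $\phi$, and apply Lemma 4 to

$$\psi(Z)=\phi\big(BZ+(y+\xi)/\sqrt{1+\theta^2}\big).$$

Since $\|y+\xi\|\le1/n$, this function is within $C\sqrt r/n$ of $\phi\circ B$ in $L^2$. The mean Hessians are equally close in Frobenius norm, because $E\nabla^2\psi=E[\psi\,(ZZ'-I)]$.

*Stopping.* Let $H_I$ be the average of $H$ over an interval $I$, and let $K=\mathrm{poly}$ be large. Call $\theta$ *stopped* if it lies in a dyadic interval of length at least $s_0$ with $v'H_Iv>K$, and let $I$ be the longest one. Otherwise let $I$ be the dyadic interval of length $s_0$ containing $\theta$. These intervals partition $[0,1]$, so $H_I$ has conditional mean $\bar H$.

For stopped $\theta$, let $q$ be the change of $g$ across $I$, and form the Davidon-Fletcher-Powell term

$$qq'/(|I|\,q'Bv).$$

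It is at most the average of $\nabla^2\phi$ over $I$. Its restriction by $B$ is $H_Ivv'H_I/v'H_Iv$. Let $P_U$ be the mean of this term over polynomially many samples from the tape, counting zero for unstopped samples. Then $P_U$ is readable without $A$, and $P_U\preceq\mathrm{poly}\,A$ with probability $1-n^{-4}$.

Little is lost by using this term in place of $H_I$; compare Alberti's rank one theorem [15]. Put

$$[H,\tilde H]=\operatorname{tr}H\operatorname{tr}\tilde H-\operatorname{tr}H\tilde H .$$

Diagonalizing $H\succeq0$ gives

$$\operatorname{tr}(H-Hvv'H/v'Hv)\le|v|^2[H,H]/v'Hv .$$

For convex $\psi_1,\psi_2$, the bracket of their Hessians is the divergence of

$$\big((\operatorname{tr}\nabla^2\psi_2)I-\nabla^2\psi_2\big)\nabla\psi_1 .$$

Its Gaussian mean is therefore at most $E\,|Z||\nabla\psi_1|\operatorname{tr}\nabla^2\psi_2$. Given $v$, the vector $Gz$ is standard Gaussian. Majorizing $|Z||\nabla\psi_1|$ by a quadratic and integrating by parts again gives $E\,|v|^2[H(\theta),H(\tilde\theta)]\le\mathrm{poly}$ for all $\theta,\tilde\theta$. There are $O(b)$ dyadic levels, so the expected trace lost is at most $\mathrm{poly}/K$.

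Little is lost by discarding large $H_I$ either. Given $x(\theta)$ and $y,\xi,z,\tilde z,\theta$, the vector $v$ is Gaussian with covariance at least $I/2$. Hence $Ee^{-tv'Hv}\le(t\operatorname{tr}H)^{-1/2}$, and $v'Hv<\delta\operatorname{tr}H$ has probability at most $e\sqrt\delta$. It follows that

$$\operatorname{tr}H_I\le v'H_Iv/\delta+R_I,\qquad R_I\ge0,\quad ER_I\le C\sqrt\delta\,r .$$

Also $v'H_Iv\le2K$ unless $I=[0,1]$, and $v'H_{[0,1]}v$ has polynomial second moment. Choose $\delta$ to be a small constant and then $K$ large. Discarding the samples with $\operatorname{tr}H_I>4K/\delta$ now loses expected trace at most $r/8$.

Let $H_1$ be the conditional mean of the retained rank one terms, and $H_2$ that of the retained unstopped matrices $H_I$. Then $H_1+H_2\preceq\bar H$ and $E\operatorname{tr}(H_1+H_2)\ge r/4$. If $N$ eigenvalues of $H_1+H_2$ exceed $1/8$, Eq 4 gives $r/8\le(Cr\,EN)^{1/2}$. Thus $N\ge cr$ with probability at least $c$.

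Take a unit vector $e$ in the span of the corresponding eigenvectors and put $u=Be$. Then $|u|_A^2\le2r$. If $e'H_1e\ge1/16$, then $u'P_Uu\ge1/32$, since the sample mean of the bounded retained terms is close to $H_1$.

Otherwise $e'H_2e\ge1/16$. Let $t=s/\mathrm{poly}$. The quotient

$$\big(\phi(x+tu)-2\phi(x)+\phi(x-tu)\big)/t^2$$

changes negligibly when averaged over a $\theta$-interval of length $s_0$. After this averaging it is a mean of $e'H_Ie$ over translates of the line. By stationarity it dominates a variable with values in $[0,4K/\delta]$ and mean at least $1/17$. Convexity and stationarity then give $u'\Delta_{2tu}g(x)\ge ct$ with probability at least $c/K$. Now

$$\Delta_{2tu}g(x)=\Delta_{sw+2tu}g(x)-\Delta_{sw}g(x+2tu).$$

Each term on the right is within total variation $\mathrm{poly}\cdot t/s$ of $s\Gamma(x,w)$. Choose $t/s$ small and then $K_1$ large, using Eq 2. This gives $u'D_Uu\ge1/\mathrm{poly}$, where $D_U$ is defined from $\mu_U$ as in Eq 3.

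Consequently there is an $\eta=1/\mathrm{poly}$, independent of $U$, such that with probability at least $c$,

$$P_U+D_U\succeq10r\eta A\quad\text{on a subspace of $U$ of dimension }cr.\tag{5}$$

*Choice of subspaces.* Let $Q$ be $\eta A$ plus the sum of $P_U+D_U$ over the previous rounds. Here each $D_U$ is replaced by a sample mean within $\eta A/n$ of it, so that $Q$ is readable with the help of $A$.

Use the power method to collect $A$-orthonormal vectors $u_i$ with $u_i'Qu_i\le5\eta$. Stop when there are $r$ of them, or when $Q\succeq4\eta A$ on their $A$-orthogonal complement.

In the first case run a round on their span, where $Q\preceq5r\eta A$. By Eq 5 it multiplies $\det Q$ by $2^{cr}$ with probability at least $c$. As $Q\preceq\mathrm{poly}\,A$, there are $O(n^{1/3}\log n)$ rounds with the stated probability.

In the second case store the vectors $Au_i$. Adding a polynomial multiple of $\sum Au_iu_i'A$ makes $Q\succeq2\eta A$.

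Let $P_0$ be the sum of this last term, all the $P_U$, and $2^{-Cb}I$. Let $\mu$ be the equal mixture of the $\mu_U$. Eq 3 follows on subtracting $\eta A$. ∎

## 4. THE SEARCH ALGORITHM

The following lemma is proved in App A. A similar use of hypercontractivity occurs in Klartag and Regev [16].

**Lemma 5.** Let $G$ be a $k\times d$ standard Gaussian matrix and $z$ uniform on the unit sphere. If $0\le u\le W$ and $1\le\log W\le\sqrt d$, then

$$E_G|E_zu(Gz)-Eu(X)|\le C(\log W)^{1/2}d^{-1/4}\big(Eu(X)+1/W\big).$$

Let $P$ be readable, with $2^{-O(b)}I\preceq P\preceq\mathrm{poly}\,A$. A *block* is the span $U$ of $r=n^{4/5}$ vectors from a readable $P$-orthonormal basis. Lengths and orthogonality in a block refer to $P$, and its vectors are stored by their $r$ coordinates. Put $m=n^{1/4}$.

**Theorem 4.** Let $F=\Delta_{tw}\phi/t$, where $|w|_A\le n$ and $s_0\le t\le\mathrm{poly}\,s_1$. For each $p=1/\mathrm{poly}$ there are $K=\mathrm{poly}$ and a polynomial-time procedure, using $O(n^{7/4})$ bits, that except with probability $p$ returns one of the following.

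(a) A subspace $W\subset U$ of dimension at most $m$ such that, for each $h\in U$ orthogonal to $W$ with $|h|_P\le2\tau$,

$$\mu\{x:|\Delta_hF(x)|>K\tau\}\le p .$$

(b) A code of $n^{1.03}$ bits defining at most $m$ vectors $q_i$ with $|q_i|_*\le1$ and

$$\det\Big(P+\sum q_iq_i'\Big)\ge2^{n^{0.245}}\det P .$$

The $q_i$ are readable from this code and that of $\mu$, without $P$ or $A$.

Proof: The procedure follows level surfaces of $F$ through a sequence of shrinking Gaussian cells.

*Cells.* Put $\tau_0=Cn\tau/p$, and let $a$ be a polynomial multiple of $\tau_0$, fixed below. Choose $\omega$ uniformly in $[0,1/a]$ and $\chi$ uniformly in $[0,2\pi]$, and put

$$\Omega=\{x:\cos(\omega F(x)+\chi)>0\}.$$

If the values of $F$ at two points differ by $\delta$, then $\Omega$ separates the points with probability between $c\min(1,\delta/a)$ and $\delta/a$.

A *cell* is a triple $(y,T,\Omega)$, with $T:R^k\to U$ linear. Its density and normal are

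$$\beta=E\,1_\Omega(y+TZ),\qquad \nu=E\,Z\,1_\Omega(y+TZ).$$

The inequalities of Bessel and Hölder give

$$|\nu|^2\le\beta(1-\beta),\qquad|\nu|\le C(\beta(1-\beta))^{3/4}.\tag{6}$$

Let $0\preceq\Sigma\preceq I$ have range $R$. A *child* has center $y+T(I-\Sigma)^{1/2}X$ and matrix $T\Sigma^{1/2}|_R$. Denote its density and normal by $\beta_+,\nu_+$, and put

$$e(\Sigma)=E\,\beta_+(1-\beta_+).$$

This is half the probability that $\Omega$ separates $y+TZ$ from $y+T\tilde Z$, when $Z,\tilde Z$ have cross-covariance $I-\Sigma$. Gaussian integration by parts shows that $e$ is nondecreasing and that, for small $N$,

$$e\big(\Sigma^{1/2}(I+N)\Sigma^{1/2}\big)=e(\Sigma)+E\,\nu_+'N\nu_++O(|N|_F^2).\tag{7}$$

The remainder is uniform, since the covariances of $Z\pm\tilde Z$ change by relative amounts at most $|N|_F$. For an orthogonal projector $\Pi$,

$$|\Pi\nu|^2\le e(\Pi)\le Cn\,e(\Pi/2n^2).\tag{8}$$

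The first inequality follows from $\Pi\nu=E\nu_+$ and Eq 6. For the second, rotate $\Pi Z$ into an independent copy in $O(n)$ steps of angle at most $1/n$.

*Generations.* Generation $l$ is a measure $\lambda_l$, of mass $|\lambda_l|\le1$, on cells with a common matrix $T_l$. In generation $0$, $y\sim\mu$, the set $\Omega$ is independent of $y$, and $T_0$ is $\tau_0$ times the basis of $U$.

To form the next generation, choose a subspace $R$ of dimension $k$ and numbers $\Lambda,1/\eta=\mathrm{poly}$. Put $\psi(e)=ne/(1+ne)$. For $\Sigma$ positive definite on $R$ consider

$$J(\Sigma)=\Lambda\int\psi(e(\Sigma))\,d\lambda_l-\log\det\Sigma+n^2\operatorname{tr}\Sigma .$$

Since $F$ has Lipschitz constant $2^{O(b)}$ on the region concerned, $J(2^{-Cb}I)\le Ckb$. Run gradient descent from this matrix in the relative coordinates $N$ of Eq 7. In these coordinates $J$ has polynomial second derivatives, and its gradient can be estimated by sampling. Eigenvalues falling below $2^{-Cb}$ may be raised to that value with negligible increase of $J$. As $J\ge0$, polynomially many steps produce a $\Sigma$ for which

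$$\int\psi(e)\,d\lambda_l\le Ckb/\Lambda,\qquad -\tfrac1{10}I\preceq\Lambda M-I+n^2\Sigma\preceq\tfrac1{10}I,\tag{9}$$

where

$$M=\int\dot\psi(e)\,E\nu_+\nu_+'\,d\lambda_l,\qquad\dot\psi=d\psi/de .$$

Hence $\Sigma\preceq2I/n^2$. Call the span of the eigenvectors of $\Sigma$ with eigenvalues below $1/2n^2$ the *contracted space*. On it, $M\succeq0.4I/\Lambda$.

Each cell now draws $n$ children and retains the first one accepted by a sampling test, if there is one. The test accepts when $|\nu_+|\ge2\eta$ and rejects when $|\nu_+|<\eta$. The retained children form $\lambda_{l+1}$.

By Eq 6, a parent's acceptance probability $\pi$ is at most $e/\eta^2$. The law of its retained child is the law of a child, restricted to acceptance, multiplied by

$$\kappa(\pi)=\frac{1-(1-\pi)^n}{\pi},\qquad c\eta^2\dot\psi(e)\le\kappa(\pi)\le n .$$

By stationarity, the law of $(y,\Omega)$ satisfies $\lambda_l\le(2n)^l\lambda_0$.

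Since $e\dot\psi\le\psi$, Eqs 6 and 9 show that children with $|\nu_+|<2\eta$ contribute at most $C\eta^{2/3}kb/\Lambda$ to $\operatorname{tr}M$. Suppose that the contracted space has dimension at least $j$, and take $\eta=c(j/kb)^{3/2}$. Then

$$\int\nu\nu'\,d\lambda_{l+1}\succeq\frac{c\eta^2}{\Lambda}I\ \text{ on a subspace of dimension }j/2,\qquad|\lambda_{l+1}|\le\frac{Ckb}{\eta^2\Lambda}.\tag{10}$$

Such a subspace is found by sampling.

*The first step.* Take $R=R^r$ and $\Lambda=Crb/p$. Suppose the contracted space has dimension at most $m$. Let $W$ be its image in $U$ and $\Pi$ the complementary projector.

By Eq 9, the mean of $e(\Pi/2n^2)$ is a small multiple of $p$. By stationarity, $|\Delta_\zeta F(x)|\le a$ except with probability $p/4$, where $x\sim\mu$ and $\zeta=T_0\Pi Z/n$. For $h$ as in (a), the laws of $\zeta-h$ and $\zeta$ differ by at most $p/4$. Compare both $F(x)$ and $F(x+h)$ with $F(x+\zeta)$. This gives (a) with $K\tau=2a$.

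Otherwise apply Eq 10 with $j=m$. It gives a subspace $R_1$ of dimension $k_1=m/2$ and a number $\gamma_1=1/\mathrm{poly}$, independent of $a$, for which the following holds with $l=1$:

$$\int\nu\nu'\,d\lambda_l\succeq(\gamma_l/k_l)I\quad\text{on }R_l,\qquad k_l=\dim R_l.\tag{11}$$

*Later steps.* Given Eq 11, take $R=R_l$ and $\Lambda=Ck_lb/\gamma_l$ with $C$ large. The contracted space has dimension at least $k_l/2$. Otherwise Eqs 8 and 11 would give $\int\psi(e)\,d\lambda_l\ge c\gamma_l$, contrary to Eq 9. Eq 10 therefore renews Eq 11, with

$$k_{l+1}=k_l/4,\qquad\gamma_{l+1}=\gamma_l/b^{O(1)},\qquad|\lambda_{l+1}|\le b^{O(1)}\gamma_{l+1}.$$

Continue to a generation $L=O(b/\log n)$ at which

$$t_L=\tau_0(2/n)^L\ll s_0 .$$

The number $t_L$ bounds the norm of $T_L$. Choose $c_0$ small enough that all the factors $b^{O(L)}$ below are at most $n^{1/500}$. This is the source of the restriction on $\epsilon$ in Theorem 1.

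*The last generation.* Put

$$q(y)=\nabla F(y)/(1+|\nabla F(y)|_*).$$

For every projector $\Pi$ onto a subspace of $R_L$ of dimension at least $k_L/2$,

$$\lambda_L\{|\Pi T_L'q(y)|\ge2t_L\}\ge\gamma_L/4 .\tag{12}$$

To prove this, integrate $|\Pi\nu|^2$ over the complementary event, which depends only on $y$. Use Eq 8, the bound $\lambda_L\le(2n)^L\lambda_0$, and the upper bound on the separation probability. By Eq 2, the mean of $|\nabla F|_*$ is polynomial, and replacing $F$ by its linearization at $y$ costs $2^{O(b)}t_L^2/t\le t_L$ on average. The integral is therefore at most

$$(2n)^L\,\mathrm{poly}\cdot t_L/a=4^L\,\mathrm{poly}\cdot\tau_0/a .$$

Fix $a$ to make this at most $\gamma_L/4$. The full integral is at least $\gamma_L/2$, and $|\nu|\le1$, so Eq 12 follows.

*Short descriptions.* It remains to sample $\lambda_L$ so that the centers are inexpensive to store.

Sample generation 2 backward. Take $y\sim\mu$ from the tape. Draw all the offsets of the first two generations, and choose one of the $n^2$ grandchildren uniformly. Place the ancestor so that this grandchild has center $y$, and keep it if the selection rule retains it. By stationarity the kept cells have law $\lambda_2/n^2$, up to a factor $1\pm2^{-b}$. Each center is specified by an address on the tape.

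For each later step draw one Gaussian matrix $G_l$ with $d=n^{1/50}$ columns. Replace every offset $X$ at that step by $G_lz$, with a fresh uniform unit vector $z$. Applied to $\lambda_l$, this changes the next generation by an expected total variation of at most

$$b^{O(1)}d^{-1/4}|\lambda_l| .\tag{13}$$

There are two contributions to verify.

First, a parent's acceptance probability becomes $\pi_G$. The function $\pi\kappa(\pi)$ is increasing and concave, and vanishes at zero. Hence replacing $\kappa(\pi_G)$ by $\kappa(\pi)$ changes the law of the retained child by at most $2\kappa(\pi)|\pi_G-\pi|$. Lemma 5 with $W=n$ bounds its mean.

Second, after this replacement fix $\Omega$ and a child center $y_+$. The density at $y_+$ is its acceptance probability times

$$E_z\big[(\text{density of }\lambda_l)\cdot\kappa(\pi)\big]\big(y_+-T_l(I-\Sigma)^{1/2}G_lz\big).$$

After division by the density of $\lambda_0$ at $y_+$, the integrand is a fixed function of $G_lz$, bounded by $2^{O(b)}$. Apply Lemma 5 with $W=2^{O(b)}$ and integrate over $y_+$ and $\Omega$. This proves Eq 13.

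Later steps do not increase total variation, so these errors add. Since $|\lambda_l|\le b^{O(L)}\gamma_L$ for $l\ge2$, their sum is at most $\gamma_L/8$ with probability at least $1/2$. Eq 12 then holds for the modified generation, with $\gamma_L/8$, for all $\Pi$ simultaneously.

Sample from this generation to select $q_1,\dots,q_{k_L/2}$ successively. Each time use the projector onto the part of $R_L$ orthogonal to the earlier vectors $T_L'q_i$. Redraw the $G_l$ if a selection takes too long. Because $T_LT_L'\preceq t_L^2P^{-1}$, the Gram determinant of the $q_i$ in the metric $P^{-1}$ is at least $2^{k_L}$. This gives the determinant bound in (b).

Store $t$, $w$, and the $n\times d$ matrices $T_l(I-\Sigma)^{1/2}G_l$ in the original coordinates. For each $q_i$ store its tape address, its vectors $z$, and its normalizing factor. Two gradients of $\phi$ then recover $q_i$. ∎

## 5. THE VARIABLE METRIC

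Fix $p=1/\mathrm{poly}$, to be chosen below. Put $\eta=n^{-3/10}$ and $\Theta=2^{Cb}$ with $C$ large. For a subspace $V$ of a block, let $Q_W$ be the quadratic form $\Theta|\Pi_Wh|_P^2$ restricted to $V$, where $\Pi_W$ projects onto $W$. Put

$$N_W=Q_W(I+Q_W)^{-1}.$$

**Algorithm 1.** Start with $P=P_0$.

(a) Split a $P$-orthonormal basis into blocks.

(b) For each block $U$ and each power of two $t$ in the range of Theorem 4, start with $V=U$. Estimate $EN_W$ by applying Theorem 4 to at least $n/p$ independent vectors $w\sim N(0,A^{-1})$. Either certify that $EN_W\preceq\eta I$, or find a unit vector $u$ with $u'EN_Wu\ge\eta/2$, replace $V$ by its part orthogonal to $u$, and repeat.

(c) Whenever Theorem 4 returns vectors $q_i$, add $\sum q_iq_i'$ to $P$ and return to (a).

(d) After a complete pass, intersect the spaces $V$ within each block. Let $V_0$ be the sum of these intersections.

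There are $O(n^{0.755}b)$ returns in (c), by the determinant bound. Their codes total $O(n^{1.79})$ bits. No $q_i$ refers to an earlier $P$, so reading $P$ involves no recursion.

For the analysis put $W=0$ when Theorem 4 returns vectors. In the final pass that outcome has probability at most $p$, since otherwise it would have been observed.

Removing $u$ multiplies $\det(I+Q_W)$ by $1-u'N_Wu$. The quantity $E\log\det(I+Q_W)$ is nonnegative and initially $O(mb)$, so step (b) removes $O(mb/\eta)$ vectors. Thus $V_0$ has codimension $O(n^{3/4}b^2)$, and it has a readable $P$-orthonormal basis.

On $V_0$, finite differences obey an approximate form of the symmetry of second derivatives. The error is measured by $P$, which may be far smaller than $A$.

**Lemma 6.** For every $p_*=1/\mathrm{poly}$ one can choose $p$ and $K_*=\mathrm{poly}$ so that the following holds. For each $h\in V_0$ with $|h|_P\le\tau$, and each $w$ with $|w|_A\le n$,

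$$|w'\Delta_hg(x)-h'\Gamma(x,w)|\le K_*\tau\tag{14}$$

outside a set of $\mu$-measure $p_*$.

Proof: Fix a block and a scale $t$. Take independent Gaussian $w_1,w_2$, with associated $W_j,Q_j,N_j$. Then $E\operatorname{tr}N_1N_2\le\eta m=n^{-1/20}$. If $\operatorname{tr}N_1N_2\le1/4$, then, in operator norm,

$$\|N_1+N_2\|\le1+\|N_1^{1/2}N_2^{1/2}\|\le3/2 .$$

Put $C_j=(I+Q_j)^{-1}=I-N_j$. Any $h\in V$ is the sum of the two vectors

$$h_j=C_j(C_1+C_2)^{-1}h,\qquad\sum h_j'(I+Q_j)h_j\le2|h|_P^2 .$$

The component of $h_j$ in $W_j$ has length at most $2\tau\Theta^{-1/2}$ and is negligible. Theorem 4(a) therefore bounds $\Delta_{h_j}\Delta_{tw_j}\phi$ for each $j$. Differences commute and $\mu$ is stationary, so it also bounds $\Delta_h\Delta_{tw_1}\Delta_{tw_2}\phi$.

Now take $k$ independent directions, with $k$ even. One good pair suffices in each block. Splitting $h\in V_0$ among the blocks and writing $u=\Delta_h\phi$ gives

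$$|\Delta_{tw_1}\cdots\Delta_{tw_k}u(x)|\le\mathrm{poly}\cdot\tau t,\tag{15}$$

except with probability $n\big(C2^kp+(4n^{-1/20})^{k/2}\big)$. A large constant $k$ and a small $p$ make this less than any prescribed power of $1/n$.

Next let $w$ be fixed. The difference $\Delta_{\rho w}$ is a translate of $\Delta_{tw_j+\rho w}-\Delta_{tw_j}$. If $t/\rho$ is a large polynomial, $tw_j+\rho w$ has nearly the law of $tw_j$. Expanding the $k$th power and applying Eq 15 gives

$$|\Delta_{\rho w}^ku(x)|\le\mathrm{poly}\cdot\tau\rho\qquad(s_0\le\rho\le s_1).$$

For each $\rho$, the failure probability can again be made less than any prescribed power of $1/n$.

Reduce the order by Marchaud's identity

$$\Delta^j_{v}=2^{-j}\Delta^j_{2v}+L_j\Delta_v^{j+1},$$

where $L_j$ is a fixed polynomial in translation by $v$. Start with $\Delta_{\rho w}^2$ and substitute until the order is $k$ or the scale is $s_1$. This produces $b^{O(k)}$ terms. Every doubling of scale contributes a factor at most $1/4$. As $|u|\le\mathrm{poly}\,|h|_A$, it follows for powers of two $\rho\in[s_0,s]$ that

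$$|\Delta_{\rho w}^2u(x)|\le\mathrm{poly}\cdot\big(\tau\rho+(\rho/s_1)^2|h|_A\big)\le\mathrm{poly}\cdot\tau\rho .$$

The quotients $\Delta_{2\rho w}u/2\rho$ and $\Delta_{\rho w}u/\rho$ differ by $\Delta_{\rho w}^2u/2\rho$. Summing over scales shows that $\Delta_{s_0w}u/s_0$ and $\Delta_{sw}u/s$ differ by at most $\mathrm{poly}\cdot\tau$.

By Eq 2, the first quotient differs from $w'\Delta_hg$ by $\mathrm{poly}\cdot s_0$ on average. The second differs from $h'\Gamma$ by $\mathrm{poly}\,|h|_A^2/s$ on average. Both errors are negligible compared with $\tau$. A union bound over the $b^{O(k)}$ terms finishes the proof. ∎

**Algorithm 2.** Let $h_1,h_2,\dots$ be the $P$-orthonormal basis of $V_0$. Take fresh samples $x_1,\dots,x_N$ of $\mu$ from the tape. Form the steps and mean gradient changes

$$S=[\tau h_j],\qquad Y=\Big[\frac1N\sum_i\Delta_{\tau h_j}g(x_i)\Big],$$

and the metric

$$H=S\Big(\tfrac12(S'Y+Y'S)+K\tau^2I\Big)^{-1}S' .\tag{16}$$

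Here $N$ and $K$ are sufficiently large polynomials.

**Proof of Theorem 2.** For the analysis, attach an independent $w_i\sim N(0,A^{-1})$ to each $x_i$, and put $\Gamma_i=\Gamma(x_i,w_i)$. Let $\zeta\in V_0$ have independent coordinates uniform on $[-\tau/n,\tau/n]$.

Call $i$ *regular* if $|\Gamma_i|_*\le K_1$ and, for 99 percent of $\zeta$, the central second difference of $\phi$ at $x_i+\zeta$ with step $\rho w_i$ is at most $K_2\rho^2$ for all powers of two $\rho\in[s_0,s]$. By Eq 2, the latter condition fails with probability at most $\mathrm{poly}/K_2$. Eq 3 therefore allows $K_2$ and $N$ to be chosen so that, with probability $1-n^{-3}$,

$$P+\frac1N\sum_{i\ \mathrm{regular}}\Gamma_i\Gamma_i'\succeq A/\mathrm{poly}.\tag{17}$$

These choices depend only on the polynomials in Theorem 3. Now fix $p_*=n^{-6}/N$ in Lemma 6.

With probability $1-O(n^{-3})$, Eq 14 holds at every $x_i$ for all $w\in\{a_1,\dots,a_n,w_i\}$, both for every $h=\tau h_j$ and for 99 percent of the vectors $h=\zeta$. Let $Y_i$ be the linear map on $V_0$ with $Y_ih_j=\Delta_{\tau h_j}g(x_i)/\tau$. By linearity, for these $w$ and *all* $h\in V_0$,

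$$|w'Y_ih-h'\Gamma(x_i,w)|\le nK_*|h|_P .\tag{18}$$

Eq 2 and Markov's inequality bound all $|\Gamma(x_i,a_j)|_*$ by a polynomial. Hence

$$|h'Y_ih|\le\mathrm{poly}\,|h|_A^2.\tag{19}$$

For a lower bound, scale $h$ to $|h|_P=\tau/n^3$. The laws of $\zeta$ and $\zeta+h$ nearly coincide. There is therefore a $\zeta$ such that Eq 14 holds for both vectors and, if $i$ is regular, the second difference bound holds at $x_i+\zeta+h$. Put

$$\Phi=g(x_i+\zeta+h)-g(x_i+\zeta).$$

By Eqs 14 and 18, for some $K_3=\mathrm{poly}$,

$$|\Phi-Y_ih|_*\le K_3|h|_P,\qquad|w_i'\Phi-h'\Gamma_i|\le K_3|h|_P .$$

Convexity gives $h'\Phi\ge0$. For regular $i$ it gives more. Bound $\phi$ at $x_i+\zeta+h\pm\rho w_i$ from below by the tangent plane at $x_i+\zeta$, and from above using the second difference. The result is

$$h'\Phi\ge\rho|w_i'\Phi|-K_2\rho^2 .$$

If $|h'\Gamma_i|\ge2K_3|h|_P$, choose $\rho$ between $|h'\Gamma_i|/8K_2$ and twice that value. It lies in $[s_0,s]$ and gives $h'\Phi\ge(h'\Gamma_i)^2/32K_2$. Otherwise $(h'\Gamma_i)^2\le2K_1K_3|h|_P|h|_A$. In all cases,

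$$h'Y_ih\ge1_{\{i\ \mathrm{regular}\}}\frac{(h'\Gamma_i)^2}{32K_2}-\mathrm{poly}\,|h|_P|h|_A .$$

Average over $i$, use Eq 17, and apply $2|h|_P|h|_A\le\delta|h|_A^2+|h|_P^2/\delta$ with a small $\delta=1/\mathrm{poly}$. Together with Eq 19, this gives, for a large polynomial $K$,

$$|h|_A^2/\mathrm{poly}\le\frac1N\sum_ih'Y_ih+K|h|_P^2\le\mathrm{poly}\,|h|_A^2\qquad(h\in V_0).$$

Eq 16 is the inverse of this form. Lemma 1 supplies a readable basis of $V_0$ that is orthonormal for it.

Finally, compute and store an $A$-orthonormal basis of the $A$-orthogonal complement of $V_0$. It has $O(n^{3/4}b^2)$ vectors. The two bases together are a rounding. Reading it requires a bounded nesting of Lemma 1 and no access to $A$. All its exponents were derived from Eq 1, so they are absolute. ∎

## 6. THE MINIMIZATION ALGORITHM

The outer iteration reduces the volume of a level set by random sampling, in the manner of Bertsimas and Vempala [17]. Put

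$$Q_\alpha=\{x:|x|\le1,\ f(x)\le\alpha\}.$$

Call $x$ *central* in a convex body $Q$ if $x+n^{-8}(Q-Q)\subset Q$. Associate with $(\alpha,x)$ the norm whose unit ball is $(Q_\alpha-x)\cap(x-Q_\alpha)$. For central $x$, this ball lies between $n^{-8}(Q_\alpha-Q_\alpha)$ and $Q_\alpha-Q_\alpha$.

**Algorithm 3.** Start with $\alpha=f(0)+1$, $x=0$, and the rounding $I$. Repeat the following $Cnb$ times, with fixed limits on time and memory.

(a) Using the current rounding, draw two independent, nearly uniform points of $Q_\alpha$.

(b) Let $\alpha_+$ be the larger of their function values, and $x_+$ the point with the smaller value.

(c) Regard the current rounding as a rounding for $(\alpha_+,x_+)$. Apply Lemma 2 and Theorem 2. Keep the new code and discard the old one.

Return the best point drawn.

**Proof of Theorem 1.** Once a point within $\epsilon/2$ of the minimum has been drawn there is nothing to prove. Until then, $Q_\alpha$ contains a ball of radius $\epsilon/4$. For central $x$, convexity gives $\alpha-f(x)\ge\epsilon/\mathrm{poly}$. Thus the associated norm is within $2^{O(b)}$ of the Euclidean norm, and bisection evaluates it to the working precision.

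For a convex body with centroid $\bar x$, one has $Q-Q\subset(n+1)(Q-\bar x)$. A uniform point lies in $\bar x+(1-n^{-6})(Q-\bar x)$ with probability at least $1-n^{-5}$, and is then central. Given $\alpha_+$, the point $x_+$ is uniform in $Q_{\alpha_+}$, up to the sampling error. It is therefore central with high probability.

The ratio $\operatorname{vol}Q_{\alpha_+}/\operatorname{vol}Q_\alpha$ is distributed as the larger of two uniform variables. It exceeds $n^{-3}$ with probability $1-n^{-6}$. A slab of relative width $\delta$ contains at most the fraction $n\delta$ of a convex body. Hence every width of $Q_{\alpha_+}$ is at least $n^{-4}$ times the corresponding width of $Q_\alpha$. This justifies (c).

The exponents in Theorem 2 are absolute, so neither cost nor distortion accumulates. Each iteration fails with probability $O(n^{-3})$ and halves the volume with probability about $1/4$. After $Cnb$ iterations the level set is too small to contain a ball of radius $\epsilon/4$. The algorithm therefore succeeds with probability $1-o(1)$, in polynomial time and $O(n^{1.79})$ bits.

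It remains to remove the tape, by Newman's argument [18]. Queries and answers have $b^{O(1)}$ bits per number, so the algorithm can distinguish at most $\exp(2^{nb^{O(1)}})$ oracles. Run it with accuracy $\epsilon/2$, so that success for one function implies $\epsilon$-accuracy for every function with the same truncated values on the query grid.

By Hoeffding's inequality and a union bound, there is a fixed list of $2^{nb^{O(1)}}$ tapes such that, for every oracle, at least two thirds of them lead to success. Choose one uniformly and store its index, which takes $nb^{O(1)}$ bits. The list is independent of $f$ and is part of the algorithm. The total memory is below $n^{9/5}$ for large $n$. ∎

## 7. CONCLUSIONS

Down to accuracy $\exp(-c\log^2n/\log\log n)$, every Lipschitz convex function can be minimized by a randomized algorithm with polynomially many evaluations and subquadratic memory. The algorithm uses a full metric of the kind studied in [1], but obtains its entries from the function as they are needed.

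The exponent $C$ is large, and no numerical merit is claimed. The running time is polynomial if a read-only random tape is supplied; removal of the tape uses unrestricted computation. The paper does not treat deterministic algorithms, smaller $\epsilon$, or the nearly linear memory requested in Question 2 of [2].

## Appendix A

## GAUSSIAN LEMMAS

Standard facts on Hermite expansions and hypercontractivity are taken from [19].

**Proof of Lemma 3.** Put

$$J(B)=E\|BZ\|^2,\qquad\bar H=E\nabla^2(\phi\circ B)(Z)=E[\phi(BZ)(ZZ'-I)].$$

Then $\operatorname{tr}\bar H=J$, and both quantities can be estimated by sampling. Start from an $A$-orthonormal basis of $U$, and rescale after each step so that $J$ is close to $r$.

Suppose a unit vector $u$ has $u'\bar Hu\ge2J/r$. Replace $B$ by $B(I-\delta uu')$, with $\delta=c/r$. The corresponding Gaussian density ratio is $1-\delta((u'Z)^2-1)+O(\delta^2)$ in $L^2$. Kahane's inequality gives $E\|BZ\|^4\le CJ^2$. So the new value of $J$ is

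$$J-2\delta u'\bar Hu+O(\delta^2J)\le J(1-3\delta/r).$$

Consequently $J/|\det B|^{2/r}$ falls by a factor $1-c/r^2$. Measure determinants in the metric $A$. By Eq 1 this ratio starts at a polynomial and is always at least $r$. The process therefore stops after polynomially many steps, with $\bar H\preceq3I$.

Singular values below $2^{-b}$ may be raised to that value. This increases the determinant and changes $J$ negligibly. ∎

**Proof of Lemma 4.** For independent $z,\tilde z$, the Gaussian vectors $Gz,G\tilde z$ have correlation $\rho=z'\tilde z$. If $\psi_k$ is the Hermite component of $\psi$ of degree $k$, the required expectation is

$$\sum_{k\ge0}E\rho^k\,(k+1)(k+2)\,E\psi_{k+2}^2 .$$

Odd terms vanish, and the term $k=0$ is $O(r)$. For even $k$, one has $E\rho^{k+2}/E\rho^k=(k+1)/(k+d)$. Hence the coefficients with $k\ge4$ are at most $90/d^2$, and these terms total $O(r^2/d^2)$.

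The term $k=2$ is $|T|_F^2/2d$, where

$$T_{ijkl}=E[\partial_i\partial_j\psi\,(Z_kZ_l-\delta_{kl})].$$

This tensor is fully symmetric. It suffices to prove $|T|_F^2\le Cq^2r^{3/2}$, where $q=\lceil\log r\rceil$.

Let $M(Z)$ be a symmetric matrix of order at most $r$ with quadratic entries. Let $|M|$ be its operator norm, and $u$ a unit vector. Two integrations by parts against the polynomial $\operatorname{tr}M^{2q}$ give

$$E[\partial_u^2\psi\,|M|^{2q}]\le Cqr\,\big(E(\operatorname{tr}M^{2q})^2\big)^{1/2}\le Cqr^2(E|M|^{4q})^{1/2}.$$

Since $\partial_u^2\psi\ge0$ and its mean is bounded, Hölder's inequality yields

$$E[\partial_u^2\psi\,|M|]\le C(E|M|^{4q})^{1/4q}.\tag{20}$$

For scalar $M$, hypercontractivity and Eq 20 give $|T[u,u,\cdot,\cdot]|_F\le Cq$. Polarization gives the same bound for two different unit vectors. It follows that $T$ has operator norm at most $Cq\sqrt r$, whether regarded as an $r\times r^3$ or an $r^2\times r^2$ matrix.

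Now take $M=T[ZZ'-I]$. By Jensen's inequality, the moments of $|M|$ are bounded by those of $2|T[Z,X,\cdot,\cdot]|$, with $X$ independent of $Z$. For matrices $B_k$ with at most $r^2$ rows and columns, the matrix Khintchine inequality [20] states that

$$\Big(E\Big|\sum Z_kB_k\Big|^{4q}\Big)^{1/4q}\le C\sqrt q\,\max\Big(\Big|\sum B_kB_k'\Big|,\Big|\sum B_k'B_k\Big|\Big)^{1/2}.$$

Applied in $X$, it leaves the norm of $T[Z,\cdot,\cdot,\cdot]$ as an $r\times r^2$ matrix. Applied next in $Z$, it leaves the two operator norms just estimated. Thus $(E|M|^{4q})^{1/4q}\le Cq^2\sqrt r$. Summing Eq 20 over an orthonormal basis gives

$$|T|_F^2=E\operatorname{tr}(M\nabla^2\psi)\le E[|M|\operatorname{tr}\nabla^2\psi]\le Cq^2r^{3/2}.\qquad∎$$

**Proof of Lemma 5.** Replace $u$ by $u+1/W$, and let $\bar u$ be its mean. With $\rho$ as above, hypercontractivity gives

$$E\,u(Gz)u(G\tilde z)\le E_\rho\|u\|_{L^{1+|\rho|}}^2\le\bar u^2E(2W^2)^{2|\rho|}\le\bar u^2\big(1+C\log W/\sqrt d\big).$$

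The last step holds because $\sqrt d\,\rho$ is subgaussian. Subtracting $\bar u^2$ bounds the variance of $E_zu(Gz)$, and the lemma follows. ∎

## REFERENCES

1. J. D. Pearson, "On Variable Metric Methods of Minimization," RAC-TP-302, Research Analysis Corporation, 1968.
2. B. Woodworth and N. Srebro, "Open Problem: The Oracle Complexity of Convex Optimization with Limited Memory," arXiv:1907.00762 (2019).
3. M. Blanchard, J. Zhang, and P. Jaillet, "Memory-Constrained Algorithms for Convex Optimization via Recursive Cutting-Planes," arXiv:2306.10096 (2023).
4. A. Marsden, V. Sharan, A. Sidford, and G. Valiant, "Efficient Convex Optimization Requires Superlinear Memory," arXiv:2203.15260 (2022).
5. M. Blanchard, J. Zhang, and P. Jaillet, "Quadratic Memory is Necessary for Optimal Query Complexity in Convex Optimization: Center-of-Mass is Pareto-Optimal," arXiv:2302.04963 (2023).
6. X. Chen and B. Peng, "Memory-Query Tradeoffs for Randomized Convex Optimization," arXiv:2306.12534 (2023).
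7. M. Menart, A. Nikolov, and O. Shamir, "Stronger Memory-Query Tradeoffs for Convex Optimization: The Limitations of Subquadratic Memory," arXiv:2607.24827 (2026).
8. M. Blanchard, "Gradient Descent is Pareto-Optimal in the Oracle Complexity and Memory Tradeoff for Feasibility Problems," arXiv:2404.06720 (2024).
9. J. Yu and M. Blanchard, "Exponential Memory/Query-Complexity Tradeoffs in High-Accuracy Feasibility Problems," arXiv:2611.29320 (2026).
10. Y. Liu, H.-A. Nguyen, and J. Yang, "Numerical Linear Algebra in Linear Space," arXiv:2507.02433 (2025).
11. R. Kannan, L. Lovász, and M. Simonovits, "Random Walks and an $O^*(n^5)$ Volume Algorithm for Convex Bodies," Random Structures Algorithms, 11: 1–50 (1997).
12. R. Kannan, L. Lovász, and M. Simonovits, "Isoperimetric Problems for Convex Bodies and a Localization Lemma," Discrete Comput. Geom., 13: 541–59 (1995).
13. Y. T. Lee, A. Sidford, and S. Vempala, "Efficient Convex Optimization with Membership Oracles," Conference on Learning Theory, 2018.
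14. G. Pisier, The Volume of Convex Bodies and Banach Space Geometry, Cambridge University Press, 1989.
15. G. Alberti, "Rank One Property for Derivatives of Functions with Bounded Variation," Proc. Roy. Soc. Edinburgh A, 123: 239–74 (1993).
16. B. Klartag and O. Regev, "Quantum One-Way Communication Can Be Exponentially Stronger Than Classical Communication," Symposium on Theory of Computing, 2011.
17. D. Bertsimas and S. Vempala, "Solving Convex Programs by Random Walks," J. ACM, 51: 540–56 (2004).
18. I. Newman, "Private vs. Common Random Bits in Communication Complexity," Inform. Process. Lett., 39: 67–71 (1991).
19. S. Janson, Gaussian Hilbert Spaces, Cambridge University Press, 1997.
20. J. A. Tropp, "An Introduction to Matrix Concentration Inequalities," Found. Trends Mach. Learn., 8: 1–230 (2015).
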